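# From Tuned Schedules to Rolling Refresh: The Optimal Competitive Ratio of Two-Sided Low-Rank Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient synchronization limits data-parallel training when bandwidth is scarce. Two-sided low-rank communication (TSR) reduces it by all-reducing an $r\times r$ core at each step and refreshing two bases every $K$ steps, with $r$ and $K$ tuned by hand. We ask how close an online protocol can come to the best choice of ranks, bases and refresh times, when it must pay for everything it learns about the gradient.

We determine the answer up to an absolute constant. Suppose that some schedule keeps the relative squared error below $\alpha$. A polynomial-time protocol, **rolling refresh**, keeps the expected error below any $\beta>\alpha$. It sends $O(\Lambda)$ times as many scalars as the schedule, plus a dimension-free term per step, where

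$$\Lambda=1+\frac{\log\frac1{\beta-\alpha}}{\log\frac\beta\alpha}.$$

It needs no rank, refresh interval, spectral gap or model of drift. For $\beta\le0.9$, every protocol that all-reduces linear measurements of the current gradient loses a factor $\Omega(\Lambda)$. A fixed-bandwidth version matches the average error of the best schedule up to an additive $\gamma$, again with optimal overhead, and has no refresh bursts.

## 1 Introduction

Data-parallel training averages an $m\times n$ gradient for every weight matrix at every step, and on slow links this exchange dominates the running time. Dang et al. [1] proposed TSR, in which workers share bases $U,V$ and synchronize only the core $U^\top GV$. A step then costs $r^2$ scalars, and replacing the bases costs about $r(m+n)$.

These two prices create a scheduling problem. A larger rank makes each step more expensive but lets the bases last longer. In [1], the rank and refresh interval are tuned, separately for embeddings and linear layers. The resulting projection error is not controlled, and it enters the convergence bound as a floor.

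Tuning can leave a large gap. Let $m=n$, and let the gradient alternate between $u_1v_1^\top$ and $u_2v_2^\top$, for independent uniformly random unit vectors. Bases of rank $r\le n/2$ computed from one of these matrices capture at most a quarter of the other on average. Keeping the error below $1/2$ therefore forces a refresh at every step, which costs $\Omega(nT)$ over $T$ steps. One fixed pair of rank-two bases is exact and costs $4n+4T$.

We therefore compare a protocol with the *best schedule*. A schedule sees gradients for free, varies its rank at will, and pays only for its cores and for the basis vectors it replaces. The protocol faces two difficulties. It cannot see the averaged gradient outside its bases without communicating. It also cannot tell whether a large error calls for newer bases or a larger rank.

Rolling refresh handles both with one rule: whatever it spends on cores, it spends the same order on random sketches of the gradient. The most recent sketches serve as its bases. Our contributions are as follows (Table 1).

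- **No rank and no refresh interval.** Given only $\alpha<\beta$, rolling refresh has expected error at most $\beta$ at every step. It is $O(\Lambda)$-competitive with schedules of error $\alpha$ (Theorem 1).
- **No refresh bursts.** At a constant budget per step, it comes within $\gamma$ of the average error of the best schedule, with overhead $O(\gamma^{-1}\log\frac1\gamma)$. With one more logarithm, the schedule may be chosen after seeing the protocol's entire training run (Theorem 2).
- **A matching lower bound.** The factors $\Lambda$ and $\gamma^{-1}\log\frac1\gamma$ are optimal among linear protocols, even with unlimited computation (Theorem 3).

**Table 1.** Communication and error. Here $b$ is the benchmark schedule's average cost per step. Dimension-free additive terms are omitted.

| Method | Inputs | Scalars per step | Relative squared error |
|---|---|---|---|
| TSR [1] | $r,K$ | $r^2+r(m+n)/K$ | not controlled |
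| Rolling, fixed accuracy | $\alpha,\beta$ | $O(\Lambda b)$ | at most $\beta$ |
| Rolling, fixed bandwidth | $r,b,\gamma$ | $O(b\gamma^{-1}\log\frac1\gamma)$ | benchmark $+\,\gamma$ |
| Any linear protocol | | $\Omega(\Lambda b)$ | at most $\beta$ |

## 2 Related Work

**Low-rank gradient communication.** GaLore [2] and TSR [1] refresh periodically, and PowerSGD [3] sends both factors at every step. GreedyLore [4] makes one-sided compression contractive at every step, with a periodic dense synchronization. Other methods adapt the rank from an effective-rank estimate [5] or track the subspace continuously [6]. We know of no earlier bound on the communication of such a method relative to the best schedule for the same gradients.

**Tracking and maintaining subspaces.** Guarantees for subspace tracking typically assume a spectral gap and bounded drift [7], although measured gradient spectra may have no gap [8]. Consistent low-rank approximation [9] limits the movement of a one-sided subspace for a fully observed, accumulating matrix.

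The closest results concern vectors near one fixed $r$-dimensional subspace. In lifelong learning [10, 11], a vector is learned cheaply if it is near the current span, and is otherwise learned in full and added. The analysis in [11] uses an accuracy gap corresponding to $\beta/\alpha\asymp r$. For fully observed vectors, the determinant inequality of DeVore, Petrova and Wojtaszczyk [12] already implies that $O(\Lambda r)$ greedy insertions suffice. We obtain this factor for total communication, with matrices observed only through paid measurements, two-sided error, and changing subspaces of unknown dimension. We also prove that it is necessary.

**Borrowed techniques.** Log-determinant potentials appear in online row sampling [13]. Phases and the balancing of two costs come from paging and rent-or-buy problems [14, 15]. Our core compression combines randomized subspace iteration [16] with stable-rank sketching [17]. The hard instance raises its signal geometrically, as in Schalkwijk–Kailath feedback coding [18].

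## 3 Method

### 3.1 Background: Two-Sided Schedules

Let $G_t\in\mathbb R^{m\times n}\setminus\{0\}$ be the average of the workers' matrices at step $t\le T$. We write $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$, $\|\cdot\|$ for the Euclidean or spectral norm, and $[C]_s$ for a best rank-$s$ approximation of $C$. All constants in $O(\cdot)$ are absolute.

A **schedule** $\mathcal S$ is a sequence of subspaces $\mathcal U_t\subseteq\mathbb R^m$ and $\mathcal V_t\subseteq\mathbb R^n$ of common dimension $r_t\ge1$, with $\mathcal U_0=\mathcal V_0=\{0\}$. Its number of left insertions is

$$S_L=\sum_t\big(\dim(\mathcal U_{t-1}+\mathcal U_t)-\dim\mathcal U_{t-1}\big),$$

and $S_R$ is defined likewise. Its cost and errors are

$$\mathrm{cost}(\mathcal S)=\sum_tr_t^2+mS_L+nS_R,\qquad 
\delta_t^\star=\frac{\|G_t-P_{\mathcal U_t}G_tP_{\mathcal V_t}\|_F^2}{\|G_t\|_F^2}.$$

It is **$\alpha$-accurate** if $\delta_t^\star\le\alpha$ for all $t$. Every run of TSR defines a schedule with no larger cost and no larger error.

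### 3.2 Problem Formulation

At step $t$, a **linear protocol** obtains scalars $\langle A,G_t\rangle$ by all-reduce, at unit cost each. Each $A$, and the decision to stop, may depend on shared random coins and all earlier answers. The protocol then outputs $\widehat G_t$, with error

$$\delta_t=\|G_t-\widehat G_t\|_F^2/\|G_t\|_F^2.$$

By linearity, neither the number of workers nor the differences between their local gradients play any role.

### 3.3 Rolling Refresh

The protocol stores a list of vectors in $\mathbb R^m$ and a list in $\mathbb R^n$, both initially empty. It has an integer parameter $\kappa\ge1$ and a tolerance $\xi\in(0,1/4]$. Below, $c_1,\dots,c_4$ are sufficiently large absolute constants, chosen in that order.

> **Algorithm 1: Round$(B,s)$**, for a budget $B$ and a rank $s\le\min(m,n)$.
>
> 1. **Refresh.** Run $\lceil B/m\rceil$ *slots*. In each slot, with probability $p=B/(m\lceil B/m\rceil)$, make a *fetch*: draw $\omega\sim N(0,I_n)$, all-reduce $G_t\omega$, and append it to the left list. Do the same for $G_t^\top$ and the right list, exchanging $m$ and $n$.
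> 2. **Windows.** Let $Q_L$ be an orthonormal basis for the span of the last $2\kappa s+\lceil B/m\rceil$ left vectors, or of all of them if there are fewer. Define $Q_R$ likewise.
> 3. **Core.** For $C=Q_L^\top G_tQ_R$, compute $Q$ and $Q^\top C$ as in Section 3.4.
> 4. Return $\widehat G=Q_LQQ^\top CQ_R^\top$.

The output is an orthogonal projection of $G_t$. Hence $\|G_t\|_F^2=\|\widehat G\|_F^2+\|G_t-\widehat G\|_F^2$.

### 3.4 Compressing the Core

Let $C$ have size $k_L\times k_R$. Sending it whole would square the overhead $\kappa$, so we extract an approximation of rank $O(s)$. Set

$$k=545s,\qquad d=\lceil c_1s/\xi\rceil,\qquad q=\lceil c_2\log(2/\xi)\rceil.$$

Draw $\Omega\in\mathbb R^{k_R\times d}$ and $\Psi\in\mathbb R^{k_L\times d}$ with independent $N(0,1/d)$ entries, and a standard Gaussian $\Gamma\in\mathbb R^{d\times2k}$. Let $D=\Psi^\top C\Omega$. Without forming $D$, compute $(D^\top D)^q\Gamma$ by $2q$ all-reduces of size $d\times2k$. Two further all-reduces give

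$$Q=\mathrm{orth}\big(C\Omega(D^\top D)^q\Gamma\big)\qquad\text{and}\qquad Q^\top C.$$

Since $sk_L$ and $sk_R$ are at most $2\kappa s^2+B+s$, the expected cost of a round is

$$O\big(B+\kappa s^2+s^2\xi^{-1}\log(2/\xi)\big).\tag{1}$$

The same bound plus $m+n$ holds with certainty.

### 3.5 Choosing the Budget

**Fixed accuracy.** Given $0<\alpha<\beta<1$, set

$$\gamma=\frac{\beta-\alpha}{10},\qquad \xi=\frac\gamma\beta,\qquad \kappa=\lceil c_3\Lambda\rceil,\qquad B_0=\lceil c_4\xi^{-2}\log(1/\gamma)\rceil.$$

At each step, try $B=B_0,2B_0,4B_0,\dots$ in turn. If $B\ge mn$, all-reduce $G_t$ and stop. Otherwise run Round$(B,s)$ with $s=\min(\lfloor\sqrt{B/\kappa}\rfloor,m,n)$. Then use $B$ fresh standard Gaussian matrices $A_l$ to compute

$$\widehat E=\frac1B\sum_{l=1}^B\langle A_l,G_t-\widehat G\rangle^2.$$

Output $\widehat G$ and stop if $\widehat E\le(\alpha+7\gamma)(\widehat E+\|\widehat G\|_F^2)$.

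**Fixed bandwidth.** Given $r\le\min(m,n)$, $b\ge r^2$ and $\gamma\in(0,1/2]$, run one Round$(\kappa b,r)$ per step. Take $\xi=\gamma/4$, and $\kappa$ as in Theorem 2.

### 3.6 Competitive Analysis

All proofs are in Appendix A.

**Assumption (Gradients).** The matrix $G_t$ may depend on the whole past of the protocol. The coins of step $t$ are drawn afresh once $G_t$ is determined.

A schedule is **admissible** if $(\mathcal U_t,\mathcal V_t)$ is also determined before those coins are drawn. On a fixed gradient sequence, this includes the schedule chosen with full knowledge of the future. On the protocol's own training run, it includes every rule with free access to $G_1,\dots,G_t$.

**Theorem 1 (Fixed accuracy).** *The fixed-accuracy protocol satisfies $\mathbb E[\delta_t\mid\text{past},G_t]\le\beta$ at every step. For every admissible $\alpha$-accurate schedule $\mathcal S$, its expected total cost is*

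$$O\big(\Lambda\,\mathbb E\,\mathrm{cost}(\mathcal S)+B_0T\big).$$

**Theorem 2 (Fixed bandwidth).** *The fixed-bandwidth protocol sends $O(\kappa b)$ scalars per step in expectation, and never more than $O(\kappa b)+m+n$. Let $\mathcal S$ have $r_t\le r$ and $\mathbb E\,\mathrm{cost}(\mathcal S)\le bT$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E(\delta_t-\delta_t^\star)_+\le\gamma$$

*in each of the following cases.*

*(a) $\kappa=\lceil c_3\gamma^{-1}\log(1/\gamma)\rceil$, and $\mathcal S$ is admissible.*

*(b) $\kappa=\lceil c_3\gamma^{-1}\log^2(1/\gamma)\rceil$, and $\mathcal S$ is any function of the completed run, including its coins.*

**Theorem 3 (Lower bound).** *Let $0<\alpha<\beta\le0.9$. There is $T=T(\alpha,\beta)$ such that the following holds for all sufficiently large $m$ and all $2\le n\le m$. Consider the fixed sequences that have a constant $\alpha$-accurate schedule of rank two, whose cost is at most $5m$. If a linear protocol satisfies $\frac1T\sum_t\mathbb E\delta_t\le\beta$ on all of them, then its expected cost on one of them is at least $\Lambda m/400$.*

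**Remark (Interpretation).**

- **The ratio.** Allowing an additive cost per step that depends only on $(\alpha,\beta)$, the optimal competitive ratio is $\Theta(\Lambda)$ for $\beta\le0.9$. It is $\Theta(\log\frac1\alpha)$ for $\beta=2\alpha$. It is $\Theta(\gamma^{-1}\log\frac1\gamma)$ for $(\alpha,\beta)=(\frac12,\frac12+\gamma)$, so the overhead in Theorem 2(a) is also optimal.
- **Peak communication.** Take $b=r^2+r(m+n)/K$, with $K$ dividing $T$. Theorem 2 then competes with every choice of bases refreshed at interval $K$. Its peak stays within $m+n$ of its bound on the average, whereas each such refresh sends $r(m+n)$ scalars at once.
- **Convergence.** Let $f$ be $L$-smooth with infimum $f^\star$, and set $G_t=\nabla f(W_t)$ and $W_{t+1}=W_t-\widehat G_t/L$. Each step lowers $f$ by at least $\|\widehat G_t\|_F^2/(2L)$. Theorem 1 thus gives the standard bound for a contractive compressor, with no floor:
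$$\frac1T\sum_t\mathbb E\|\nabla f(W_t)\|_F^2\le\frac{2L(f(W_1)-f^\star)}{(1-\beta)T}.$$

## 4 Conclusion

Choosing ranks, bases and refresh times online costs a factor $\Theta(\Lambda)$, independent of the matrix size, the rank and the length of training. Windows of recent random sketches attain this factor.

The results are theoretical. The constants are large, and we report no experiments. Protocol and schedule are compared on the same gradients, not on separate training runs. The lower bound does not cover nonlinear encodings or measurements of privately stored past gradients. We leave open whether such storage lowers the ratio, and whether the extra logarithm in Theorem 2(b) is needed.

---

**Road Map.** Part 1 reduces the two-sided excess error to two one-sided quantities. Parts 2 and 3 bound these for admissible and hindsight schedules. Part 4 analyzes core compression. Part 5 proves Theorems 1 and 2, and Part 6 proves Theorem 3.

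## A Detailed Competitive Analysis

We use three published facts.

**(F1)** [19] There is an absolute $c_0$ with the following property. If $\|\Sigma\|\le1$, $h\ge\max(1,\operatorname{tr}\Sigma)$ and $d\ge c_0h$, then the sample covariance of $d$ independent $N(0,\Sigma)$ vectors is within $1/2$ of $\Sigma$ in spectral norm, with probability at least $1-e^{-h}$.

**(F2)** [16] A standard Gaussian $a\times a'$ matrix has expected norm at most $\sqrt a+\sqrt{a'}$. For $k\ge2$, the pseudoinverse of a standard Gaussian $k\times2k$ matrix has expected norm at most $e\sqrt{2/k}$.

**(F3)** (Lieb's theorem, as used in [20].) For a fixed symmetric $A$ and a bounded random symmetric $Y$, we have $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Y)$.

Rescaling $G_t$ changes none of the protocol's subspaces or decisions. In Parts 1–5 we therefore assume $\|G_t\|_F=1$.

### A.1 Part 1: Splitting the two-sided excess error

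Fix $\mu>0$. Let $\mathcal W,\mathcal Z\subseteq\mathbb R^m$ be subspaces, and let $Z$ be an orthonormal basis of $\mathcal Z$. Define

$$\Pi=I-P_{\mathcal W},\qquad M=Z^\top\Pi Z+\mu^{-1}I,\qquad \Theta=\Pi ZM^{-1}Z^\top\Pi.$$

Then $0\preceq\Theta\preceq\frac\mu{1+\mu}\Pi$. For $\|G\|_F=1$, put

$$\varepsilon=\|\Pi G\|_F^2,\qquad z=\operatorname{tr}(G^\top\Theta G),\qquad \ell=\log\frac{\varepsilon}{\varepsilon-z},$$

with $\ell=0$ if $\varepsilon=0$. Here $z$ is a regularized version of the energy gained by adjoining $\mathcal Z$ to $\mathcal W$. Since $\varepsilon\le1$, we have $z\le\ell$. Primes denote the same objects for $G^\top$.

**Lemma 1.** *Let $\mathcal U\subseteq\mathcal Z$ and $\mathcal V\subseteq\mathcal Z'$ have dimension at most $s$, and let $\delta^\star=1-\|P_{\mathcal U}GP_{\mathcal V}\|_F^2$. Then $\varepsilon-z\le\delta^\star+\frac1{1+\mu}$. If the ranges of $Q_L,Q_R$ contain $\mathcal W,\mathcal W'$ respectively, then*

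$$1-\|[Q_L^\top GQ_R]_s\|_F^2\le\delta^\star+z+z'+\frac2{1+\mu}.$$

*Proof.* Let $X=P_{\mathcal W}+\Theta$, so that $P_{\mathcal W}\preceq X\preceq I$. For every vector $v$,

$$v^\top(I-X)v=\min_x\big\{\|\Pi(v-Zx)\|^2+\mu^{-1}\|x\|^2\big\}\le\|v\|^2-\tfrac\mu{1+\mu}\|P_{\mathcal Z}v\|^2.$$

The inequality follows by dropping $\Pi$. Thus $X\succeq\frac\mu{1+\mu}P_{\mathcal U}$. This proves the first claim, because $\varepsilon-z=\operatorname{tr}G^\top(I-X)G$.

Each singular value of $X^{1/2}GX'^{1/2}$ is monotone in $X$ and $X'$ in the semidefinite order. The sum of its top $s$ squared singular values is therefore at least $(\frac\mu{1+\mu})^2(1-\delta^\star)$.

Replacing $X,X'$ by $P_{\mathcal W},P_{\mathcal W'}$ increases no singular value. It lowers the sum of all their squares by

$$\operatorname{tr}(G^\top\Theta GX')+\operatorname{tr}(G^\top P_{\mathcal W}G\Theta')\le z+z'.$$

So the top $s$ squares lose at most $z+z'$. Enlarging $\mathcal W,\mathcal W'$ can only increase them. ∎

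### A.2 Part 2: Progress against an admissible schedule

We treat the left side, as the right side is symmetric. Number all left slots of the run by $j$. Let $p_j$ be the fetch probability, and let $G_j,\mathcal U_j$ be the gradient and the schedule's subspace at that slot. The total number $F$ of left fetches satisfies $\mathbb EF=\mathbb E\sum_jp_j$.

**Lemma 2.** *For an admissible schedule there are subspaces $\mathcal W_j$ and $\mathcal Z_j\supseteq\mathcal U_j$, determined before slot $j$, with the following properties. The space $\mathcal W_j$ lies in the span of the last $2\kappa\dim\mathcal U_j$ vectors fetched before slot $j$, and*

$$\mathbb E\sum_jp_j\ell_j\le14\log(1+\mu)\Big(\frac{\mathbb EF}\kappa+4\,\mathbb ES_L\Big).$$

*Proof.*

**Step 1: Form blocks.** For a block of consecutive slots, let $\rho$ be the schedule's rank at its first slot. Let $\mathcal Z_j$ be the sum of the schedule's subspaces in the block up to and including slot $j$. Let $\mathcal W_j$ be the span of the vectors fetched in the block before slot $j$. Start a new block at slot $j$ if any of the following holds:

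1. the current block already contains $\kappa\rho$ fetches;
2. $\dim(\mathcal Z_{j-1}+\mathcal U_j)>2\rho$;
3. $\dim\mathcal U_j<\rho/2$.

This gives the claim about $\mathcal W_j$, and also $\dim\mathcal Z_j\le2\rho$.

Blocks ended for the first reason have $\sum\rho\le F/\kappa$. A block ended for the second reason sees more than $\rho$ insertions between its first slot and the next block's, so these blocks have $\sum\rho\le S_L$. The total decrease in rank is at most the total increase, which is at most $S_L$. Blocks ended for the third reason therefore have $\sum\rho\le2S_L$. The last block has $\rho\le S_L$. Altogether,

$$\sum_{\rm blocks}\rho\le F/\kappa+4S_L.\tag{2}$$

**Step 2: Bound the total drop of a potential.** Let $\Phi=\log\det(I+\mu Z^\top\Pi Z)\ge0$. Adjoining a column to $Z$ multiplies the determinant by a Schur complement in $[1,1+\mu]$, and fetches can only lower it. The total drop caused by the fetches of one block is thus at most $2\rho\log(1+\mu)$.

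**Step 3: Bound the expected drop in one fetch.** Let $R=\Pi G\ne0$. A fetch replaces $\Pi$ by $\Pi-yy^\top$, where $y=R\omega/\|R\omega\|$. This multiplies the determinant by $1-y^\top\Theta y$. The drop is therefore $\log\frac\psi{\psi-\phi}$, where

$$\psi=\|R\omega\|^2,\qquad \phi=\omega^\top R^\top\Theta R\omega,\qquad \mathbb E\psi=\varepsilon,\qquad \mathbb E\phi=z.$$

Gaussian fourth moments give $\mathbb E[\phi\psi]\le3z\varepsilon$. By Cauchy–Schwarz,

$$\mathbb E[\phi/\psi]\ge z/(3\varepsilon).\tag{3}$$

The drop is at least $\phi/\psi$, so its expectation is at least $(1-e^{-\ell})/3$.

For a second bound, note that $\psi/\varepsilon$ is a convex combination of $\chi_1^2$ variables. Concavity gives $\mathbb E\log\psi\ge\log\varepsilon+\mathbb E\log\chi_1^2\ge\log\varepsilon-1.28$. Jensen's inequality gives $\mathbb E\log(\psi-\phi)\le\log(\varepsilon-z)$. So the expected drop is also at least $\ell-1.28$.

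Use the first bound for $\ell\le3/2$ and the second otherwise. In both cases the expected drop is at least $\ell/7$.

**Step 4: Sum.** By admissibility, $\mathcal Z_j$ is fixed before the coins of slot $j$. That slot therefore has conditional expected drop at least $p_j\ell_j/7$. Step 2 and (2) finish the proof. ∎

### A.3 Part 3: Progress against a schedule chosen in hindsight

Step 4 fails if the schedule depends on later coins. We replace it by a bound that holds for all subspaces at once.

**Lemma 3.** *Let the schedule be any function of the run, with ranks at most $r$. There are subspaces $\mathcal Z_j\supseteq\mathcal U_j$, and $\mathcal W_j$ in the span of the last $\kappa r$ vectors fetched before slot $j$, such that for every $u\ge2$,*

$$\mathbb E\sum_jp_jz_j\le6(u+1)\big(1+\log(1+\mu)\big)\Big(\frac{\mathbb EF}\kappa+\mathbb ES_L\Big)+30e^{-u}\,\mathbb EF.$$

*Proof.* End a block after every $\kappa r$ fetches, and define $\mathcal W_j$ as before. Throughout a block, let $\mathcal Z$ be the sum of all the schedule's subspaces in that block. Then $\sum_{\rm blocks}\dim\mathcal Z\le F/\kappa+S_L$.

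Fix a block and number its slots from 1. Write $\Pi_{j+1}=\Pi_j-y_jy_j^\top$, with $y_j=0$ if the span does not grow. Let $\Sigma_j$ be the conditional expectation of $y_jy_j^\top$ given the protocol's past and $G_j$. Applying (3) to rank-one forms gives

$$p_j\Pi_jG_jG_j^\top\Pi_j\preceq3\Sigma_j.$$

**Step 1: Dominate every $\Theta_j$ by one matrix.** With the convention $M_0^{-1}=0$, set

$$\bar\Theta=\sum_j\Pi_jZ\,(M_j^{-1}-M_{j-1}^{-1})\,Z^\top\Pi_j.$$

The summands are positive semidefinite, and $\Pi_j\Pi_i=\Pi_j$ for $i\le j$. Keeping the first $j$ summands gives $\Pi_j\bar\Theta\Pi_j\succeq\Theta_j$. Since $\Sigma_j=\Pi_j\Sigma_j\Pi_j$,

$$\sum_jp_jz_j\le3\operatorname{tr}(\bar\Theta\bar\Sigma),\qquad\bar\Sigma=\sum_j\Sigma_j.\tag{4}$$

**Step 2: Bound its trace and norm.** The first summand is $\Theta_1$, which has trace at most $\dim\mathcal Z$ and norm at most 1. A later summand has trace at most $\operatorname{tr}(I-M_{j-1}^{-1}M_j)\le\log\det M_{j-1}-\log\det M_j$. Hence

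$$\operatorname{tr}\bar\Theta\le(1+\log(1+\mu))\dim\mathcal Z.$$

For a unit vector $v$, put

$$a_j=Z^\top y_j,\quad h_j=a_j^\top M_{j+1}^{-1}a_j,\quad \pi_j=a_j^\top M_{j+1}^{-1}Z^\top\Pi_{j+1}v,\quad E_j=v^\top(\Pi_j-\Theta_j)v\in[0,1].$$

The Sherman–Morrison formula for $M_j=M_{j+1}+a_ja_j^\top$ gives two identities. Summand $j+1$ contributes $\pi_j^2/(1+h_j)$ to $v^\top\bar\Theta v$, and

$$E_j-E_{j+1}=\frac{(y_j^\top v-\pi_j)^2}{1+h_j}.$$

The nonzero $y_j$ are orthonormal. Therefore $v^\top\bar\Theta v\le1+2\sum_j(y_j^\top v)^2+2E_1\le5$.

**Step 3: Bound the large eigenvalues of $\bar\Sigma$.** Let $Y_j=\sum_{i\le j}(\frac12\Sigma_i-y_iy_i^\top)$. Conditionally on the past,

$$\log\mathbb Ee^{-y_jy_j^\top}=\log\big(I-(1-e^{-1})\Sigma_j\big)\preceq-\tfrac12\Sigma_j.$$

By (F3), $\operatorname{tr}e^{Y_j}$ is a supermartingale. Let $Y$ be the value of $Y_j$ at the end of the block, and let $F_0$ be the block's number of fetches. Optional stopping and $\operatorname{tr}Y\ge-F_0$ give

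$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le\mathbb EF_0.$$

We have $\bar\Sigma\preceq2Y+2I$. Also $(x-u)_+\le e^{-u}(e^x-1-x)$ for all real $x$ when $u\ge2$. Thus

$$\mathbb E\operatorname{tr}\big(\bar\Sigma-(2u+2)I\big)_+\le2e^{-u}\,\mathbb EF_0.$$

Finally, $\operatorname{tr}(\bar\Theta\bar\Sigma)\le(2u+2)\operatorname{tr}\bar\Theta+5\operatorname{tr}(\bar\Sigma-(2u+2)I)_+$. Substitute this into (4) and sum over blocks. ∎

### A.4 Part 4: Accuracy of core compression

**Lemma 4.** *Let $\tau>0$ satisfy $\tau\ge\|C-[C]_s\|_F^2$. With probability at least $1-\xi$, the matrix $Q$ of Section 3.4 satisfies $\|Q^\top C\|_F^2\ge\|[C]_s\|_F^2-\xi\tau$.*

*Proof.* Put $\lambda=\xi\tau/(400s)$, $Y=C\Omega$ and $A=D^\top D$.

**Step 1: The sketches preserve regularized quadratic forms.** The variable $\|(C-[C]_s)\Omega\|_F^2$ has mean at most $\tau$ and variance at most $2\tau^2/d$. It is at most $2\tau$ with probability at least $1-2/d$. In that case, the singular values of both $C$ and $Y$ satisfy

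$$\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}\le s+\frac{2\tau}\lambda\le\frac{801s}\xi.$$

Apply (F1) to the columns of $\sqrt d\,(CC^\top+\lambda I)^{-1/2}C\Omega$. Then, given $Y$, apply it to those of $\sqrt d\,(Y^\top Y+\lambda I)^{-1/2}Y^\top\Psi$. With total failure probability at most $\xi/2$,

$$CC^\top+\lambda I\approx YY^\top+\lambda I,\qquad Y^\top Y+\lambda I\approx A+\lambda I,\tag{5}$$

where $\approx$ means that each side is at most twice the other in the semidefinite order.

**Step 2: Subspace iteration separates the spectrum.** In an eigenbasis, write $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ holds the top $k$ eigenvalues. Let $\theta$ be the $k$th eigenvalue, and split the rows of $\Gamma$ accordingly into $\Gamma_1,\Gamma_2$. By (F2) and Markov's inequality, with probability at least $1-\xi/2$,

$$\|\Gamma_2\Gamma_1^\dagger\|\le16\xi^{-1}\sqrt{d/k}\le2^q.$$

Let $\mathcal K=\operatorname{range}(A^q\Gamma)$. If $\theta>0$, it contains the $k$-dimensional space

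$$\mathcal K_0=\{(x,Hx):x\in\mathbb R^k\},\qquad H=A_2^q\Gamma_2\Gamma_1^\dagger A_1^{-q}.$$

The rows of $H$ belonging to eigenvalues below $\theta/2$ form a matrix of norm at most 1. So at least half the squared norm of any $w\in\mathcal K_0$ lies on eigenvalues at least $\theta/2$.

A vector $w\perp\mathcal K_0$ has the form $(-H^\top y,y)$. Eigenvalues above $2\theta$ contribute at most $(2\theta)^{1-2q}4^q\theta^{2q}\|y\|^2=2\theta\|y\|^2$ to $w^\top Aw$. The others contribute at most $2\theta\|w\|^2$. Hence, for unit vectors,

$$w^\top Aw\le4\theta\ \text{ on }\mathcal K^\perp,\qquad w^\top Aw\ge\theta/4\ \text{ on }\mathcal K_0.$$

If $\theta=0$, then $\mathcal K=\operatorname{range}A$ almost surely, and the first inequality still holds.

**Step 3: Transfer these bounds to $C$.** By (5), $\|Yw\|^2\le(8\theta+\lambda)\|w\|^2$ on $\mathcal K^\perp$. Let $v$ be a unit vector orthogonal to $\operatorname{range}Q=Y\mathcal K$. Then $w=Y^\top v$ lies in $\mathcal K^\perp$, and $\|w\|^2=v^\top Yw\le\|Yw\|$. So $\|Y^\top v\|^2\le8\theta+\lambda$. Using (5) again,

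$$\|(I-QQ^\top)C\|^2\le16\theta+3\lambda.\tag{6}$$

Now suppose $\theta>24\lambda$. By (5), $\|Yw\|^2\ge(\theta/8-\lambda/2)\|w\|^2$ on $\mathcal K_0$, so $Y\mathcal K_0$ has dimension $k$. For a unit vector $v=Yw$ with $w\in\mathcal K_0$, we have $\|Y^\top v\|\|w\|\ge1$, so $\|Y^\top v\|^2\ge\theta/8-\lambda/2$. By (5),

$$\|C^\top v\|^2\ge\theta/16-3\lambda/4\ge\theta/32.\tag{7}$$

**Step 4: The extra directions pay for the loss.** The row spaces of $[C]_s$ and $C-[C]_s$ are orthogonal. Therefore

$$\|[C]_s\|_F^2-\|Q^\top C\|_F^2=\|(I-QQ^\top)[C]_s\|_F^2-\|Q^\top(C-[C]_s)\|_F^2.$$

By (6), the first term on the right is at most $s(16\theta+3\lambda)$. If $\theta\le24\lambda$, this is at most $387s\lambda\le\xi\tau$.

Otherwise it is at most $17s\theta$. The space $Y\mathcal K_0\subseteq\operatorname{range}Q$ contains $k-s=544s$ orthonormal vectors orthogonal to the range of $[C]_s$. By (7), the subtracted term is at least $544s\theta/32=17s\theta$. ∎

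### A.5 Part 5: Proofs of the upper bounds

**Proof of Theorem 1.**

**Step 1: Parameters.** Take $1+\mu=1/\min(\alpha,\gamma)$. Note that

$$\Lambda\log\frac\beta\alpha=\log\Big(\frac1\alpha+\frac1{\beta-\alpha}\Big)\ge\log4.$$

It follows that $\log(1+\mu)\le3\Lambda\log(\beta/\alpha)$ and $\log(2/\xi)\le4\Lambda\log(\beta/\alpha)$.

If $\beta\ge2\alpha$, then $\xi^{-1}\le20$. Otherwise $\xi^{-1}\le20/\log(\beta/\alpha)$. In both cases $\xi^{-1}\log(2/\xi)=O(\Lambda)$. By (1), a round and its test then have expected cost $O(B)$. Also $\log(\beta/\alpha)\ge10\xi$, so $B_0\ge\kappa$ and $s\ge1$.

**Step 2: Accuracy.** For a candidate with error $\delta$, we have $\|\widehat G\|_F^2=1-\delta$ and $\widehat E=\delta\chi$, where $\chi\sim\chi_B^2/B$. The chi-square tail bound gives $\Pr(|\chi-1|>\xi)\le2e^{-B\xi^2/8}$. These probabilities sum to at most $\gamma/2$ over the rounds of a step.

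Suppose $|\chi-1|\le\xi$. Since $\xi\beta=\gamma$, the test accepts if $\delta\le\alpha+5\gamma$ and rejects if $\delta>\alpha+9\gamma$. The error never exceeds 1, so its expectation is at most $\alpha+9\gamma+\gamma/2\le\beta$.

**Step 3: When a round is accepted.** Use the subspaces of Lemma 2. Call a round *large* if $B\ge\kappa r_t^2$. Call it *stale* if all its left slots have $z_j>\gamma$, or all its right slots have $z_j'>\gamma$.

In a large round, $s\ge r_t$, so the windows contain $\mathcal W_j$ and $\mathcal W_j'$ for all its slots. If the round is not stale, Lemma 1 gives $1-\|[C]_s\|_F^2\le\alpha+4\gamma$. Lemma 4 with $\tau=\beta$ then gives error at most $\alpha+5\gamma$, with probability at least $1-\xi$. Such a round is rejected with conditional probability at most $\xi+\gamma/2\le0.15$.

**Step 4: Bound the stale budget.** Let $\mathcal B$ be the sum of all budgets tried during the run. It is a bounded random variable, and $m\,\mathbb EF\le\mathbb E\mathcal B$. Lemma 1 gives $\varepsilon_j-z_j\le2\alpha$. So $z_j>\gamma$ implies, by concavity of the logarithm,

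$$\ell_j\ge\log\Big(1+\frac\gamma{2\alpha}\Big)\ge\frac1{20}\log\frac\beta\alpha.$$

The left slots of a round satisfy $m\sum p_j=B$, and the right slots satisfy $n\sum p_j=B$. Applying Lemma 2 to both sides,

$$\mathbb E\sum_{\rm stale}B\le840\Lambda\Big(\frac{2\,\mathbb E\mathcal B}\kappa+4\,\mathbb E(mS_L+nS_R)\Big)\le0.1\,\mathbb E\mathcal B+O(\Lambda)\,\mathbb E\,\mathrm{cost}(\mathcal S).$$

**Step 5: Combine.** At step $t$, the budgets up to and including the first large round sum to at most $4(\kappa r_t^2+B_0)$. Every later budget is twice that of a rejected large round. Steps 3 and 4 give

$$\mathbb E\mathcal B\le4B_0T+O(\Lambda)\,\mathbb E\,\mathrm{cost}(\mathcal S)+2(0.15+0.1)\,\mathbb E\mathcal B.$$

Rearranging bounds $\mathbb E\mathcal B$, and the expected cost is $O(\mathbb E\mathcal B)$. ∎

**Proof of Theorem 2.** The cost bounds follow from (1). Take $1+\mu=8/\gamma$ and $B=\kappa b$. Use the subspaces of Lemma 2 in case (a) and those of Lemma 3 in case (b).

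Let $\underline z_t$ and $\underline z_t'$ be the smallest values of $z_j$ and $z_j'$ among the slots of step $t$. Lemma 1, and Lemma 4 with $\tau=1$, give

$$\mathbb E(\delta_t-\delta_t^\star)_+\le\mathbb E(\underline z_t+\underline z_t')+\frac2{1+\mu}+2\xi=\mathbb E(\underline z_t+\underline z_t')+\frac{3\gamma}4.$$

The success event of Lemma 4 does not involve the schedule, so this holds in both cases. Moreover,

$$\sum_t\underline z_t\le\frac mB\sum_jp_jz_j,\qquad \mathbb EF=\frac{TB}m,\qquad \mathbb ES_L\le\frac{TB}{\kappa m}.$$

In case (a), Lemma 2 and $z_j\le\ell_j$ give

$$\frac1T\sum_t\mathbb E\underline z_t\le\frac{70\log(8/\gamma)}\kappa\le\frac\gamma8.$$

In case (b), Lemma 3 with $u=\log(480/\gamma)$ gives

$$\frac1T\sum_t\mathbb E\underline z_t\le\frac{12(u+1)(1+\log(8/\gamma))}\kappa+\frac\gamma{16}\le\frac\gamma8.$$

The same bounds hold for $\underline z_t'$. ∎

### A.6 Part 6: The lower bound

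The instance hides one direction in noise and raises its strength in stages. The schedule pays for that direction once. The protocol must refine its estimate at every stage.

**Proof of Theorem 3.**

**Step 1: The instance.** Choose $0<\alpha_0<\alpha$ and $\beta<\beta_0\le10/11$ so close to $\alpha,\beta$ that $\Lambda_0:=\Lambda(\alpha_0,\beta_0)\ge\Lambda/2$. Put

$$g=\beta_0-\alpha_0,\qquad \eta=g/\alpha_0,\qquad a=\max(2,1+\eta),\qquad w_i=1.1\,a^{i-1}.$$

Let $N$ be the largest integer with $w_Ng\le1-\alpha_0$. Then $N\ge1$ and $1.1\,a^Ng>1/11$. Consequently,

$$1+\log_a(1/g)\le6N.\tag{8}$$

Use $N$ stages of equal length, with total length $T\ge4\Lambda/(\beta_0-\beta)$. Let $d=m-1$, and draw independent $u,\zeta_1,\dots,\zeta_T\sim N(0,I_d/d)$. In stage $i$, set $\theta_t^2=w_ig$. The only nonzero column of $G_t$ is its first,

$$x_t=\Big(\sqrt{1-\theta_t^2-\alpha_0},\ \ \theta_tu+\sqrt{\alpha_0}\,\zeta_t\Big)\in\mathbb R\times\mathbb R^d.$$

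Keep $T$ fixed and let $m\to\infty$. Then $\|x_t\|$ and $\|\zeta_t\|$ tend to 1 in probability. Hence there is an event $\mathcal E$ of probability $1-o(1)$ on which all $\|x_t\|^2=1+o(1)$, and on which the constant schedule

$$\mathcal U=\operatorname{span}\{e_1,(0,u)\},\qquad \mathcal V=\operatorname{span}\{e_1,e_2\}$$

is $\alpha$-accurate. Its cost is $2(m+n)+4T\le5m$.

**Step 2: Simplify the protocol.** Every measurement is a linear functional of $x_t$, whose first coordinate is known. By Gram–Schmidt, we may assume that step $t$ uses $k_t\le d$ orthonormal queries in $\mathbb R^d$. Let $P_t$ project onto their span, and let $f=\mathbb E\sum_tk_t/d$. Sequences outside $\mathcal E$ contribute $o(1)$ to $f$. It thus suffices to prove $f\ge\Lambda/396$, and we may assume $f\le2\Lambda$.

Let $\widehat x_t$ be the output's first column, projected onto the ball of radius 2. On $\mathcal E$, this projection does not increase the error. Outside $\mathcal E$, the contribution to the expected squared error is $o(1)$, by Cauchy–Schwarz. For large $m$,

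$$\frac1T\sum_t\mathbb E\|x_t-\widehat x_t\|^2\le\frac{\beta+\beta_0}2.\tag{9}$$

**Step 3: Compute the posterior.** Given the coins, the queries and stopping decisions are functions of earlier answers. The likelihood therefore has the same form as for fixed queries. After step $t$, the posterior of $u$ is Gaussian with covariance $(dJ_t)^{-1}$, where

$$J_t=I+\sum_{l\le t}\frac{\theta_l^2}{\alpha_0}P_l.$$

Given the transcript, $(I-P_t)\zeta_t$ is independent of $u$ and has covariance $(I-P_t)/d$. The conditional mean squared error is thus at least

$$\frac{\alpha_0(d-k_t)+\theta_t^2\operatorname{tr}((I-P_t)J_t^{-1})}d\ \ge\ \alpha_0+\frac{\theta_t^2\operatorname{tr}J_t^{-1}}d-\frac{k_t}d.$$

Let $J_{(i)}$ be the value of $J_t$ at the end of stage $i$, with $J_{(0)}=I$. Put $v_i=\mathbb E\operatorname{tr}J_{(i)}^{-1}/d$. Since $J_t$ increases with $t$ and $f/T\le(\beta_0-\beta)/2$, inequality (9) implies

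$$\sum_{i=1}^Nw_iv_i\le N.\tag{10}$$

**Step 4: Relate posterior variance to queries.** Let $f_id$ be the expected number of queries in stage $i$, and put

$$h_i=\frac{\mathbb E\operatorname{tr}J_{(i)}}d=1+\eta\sum_{l\le i}w_lf_l.$$

Cauchy–Schwarz gives $v_ih_i\ge1$.

For a second bound, let $P$ project onto the orthogonal complement of all queries of stage $i$. Then $\operatorname{tr}(PJ_{(i)})=\operatorname{tr}(PJ_{(i-1)})$, so

$$\operatorname{tr}P\le\sqrt{\operatorname{tr}(PJ_{(i)}^{-1})\operatorname{tr}(PJ_{(i)})}\le\sqrt{\operatorname{tr}J_{(i)}^{-1}\,\operatorname{tr}J_{(i-1)}}.$$

Taking expectations gives $\sqrt{v_ih_{i-1}}\ge1-f_i$. By the AM–GM inequality,

$$w_iv_i+\frac{h_i}{w_i}\ge2,\qquad w_iv_i+\frac{h_{i-1}}{w_i}\ge2-2f_i.$$

**Step 5: Sum over stages.** Sum both inequalities over $i$, using (10) and $w_l/w_i=a^{l-i}$. This gives

$$N\le\frac N{1.1}+\frac{\eta a}{a-1}f,\qquad N-2f\le\frac N{1.1}+\frac\eta{a-1}f.$$

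If $\eta\le1$, then $a=2$, and the first inequality gives $f\ge N/(22\eta)$. In this case $\log(1+\eta)\ge\eta\log2$, so (8) gives $\Lambda_0\le6N/\eta$.

If $\eta>1$, then $a=1+\eta$, and the second inequality gives $f\ge N/33$. In this case (8) gives $\Lambda_0\le6N$.

In both cases $f\ge\Lambda_0/198\ge\Lambda/396$. ∎
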